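\documentclass{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newdefinition{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\begin{frontmatter}

\title{Weighted rectangular crosses and their error in the spectral norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study approximations $CGR$ of an $N \times M$ matrix by at most $n<N$ rows
and $m<M$ columns, where the kernel $G$ is computed from these rows and
columns and their ordered indices alone. The selection may use the whole
matrix. For $n,m \ge r$ and $s=\min(n,m)-r$, we show that every matrix has
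such an approximation with spectral error at most an absolute constant times
\[
\sqrt{\frac{(n+1)(m+1)}{(n+1-r)(m+1-r)}}\,
\Big(\sigma_{r+1}^2+\frac{1}{s+1}\sum_{i>r}\sigma_i^2\Big)^{1/2}.
\]
For $N=M$ and $n=m=r+s$ with $1\le s\le r$, the multiplier of $\sigma_{r+1}$
is $O(\sqrt{N}\,r/s^{3/2})$, while in the estimate of Mikhalev and Oseledets
it grows linearly with $N$. If $N-r\ge 4s$ and $c_0\sqrt{r\ln N}\le s\le r/3$,
where $c_0$ is an absolute constant, then no measurable reconstruction from the
selected rows and columns achieves a better order. Our kernel is weighted, and
we show that the usual unweighted kernels do not satisfy the displayed
estimate.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

How accurately do a few well-chosen rows and columns determine a matrix, and
how much is gained from each additional one? Let $A$ be an $N\times M$ matrix,
let $R$ consist of $n\ge r$ of its rows and let $C$ consist of $m\ge r$ of its
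columns. We call the pair $(C,R)$ a \emph{cross}. Approximations
$\widetilde A=CGR$ with $n=m=r$ were analysed by Goreinov, Tyrtyshnikov and
Zamarashkin \cite{gtz}. For rectangular crosses, Mikhalev and Oseledets
\cite[Theorem~4.6]{mo} built a kernel $G$ from the cross and proved that a
suitable cross gives
\begin{equation}
\label{eq:mo}
\Vert A-\widetilde A\Vert_2\le 2\,t(r,N,n)\,t(r,M,m)\,\sigma_{r+1}(A).
\end{equation}
Here $t(r,N,n)$ is the least $t$ such that every $N\times r$ matrix with
orthonormal columns has an $n\times r$ submatrix with smallest singular value
at least $1/t$. In the Chebyshev norm they obtained the multiplier $2\kappa$,
and Osinsky and Zamarashkin \cite{oz} obtained $\kappa$, where
\begin{equation*}
\kappa=\sqrt{\frac{(n+1)(m+1)}{(n+1-r)(m+1-r)}}.
\end{equation*}
For fixed $r,n,m$, the multiplier in \eqref{eq:mo} grows like $\sqrt{NM}$.
Osinsky \cite{osinsky} reached $O(r\sqrt{\min(N,M)})$ with $n=m=r$, but this
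estimate gains nothing from additional rows and columns.

In this paper, we prove that every matrix has a cross, and a kernel computed
from this cross and its ordered indices, such that
\begin{equation}
\label{eq:main}
\Vert A-\widetilde A\Vert_2\le 160\,\kappa\,
\Big(\sigma_{r+1}^2(A)+\frac{8}{s+1}\sum_{i>r}\sigma_i^2(A)\Big)^{1/2},
\qquad s=\min(n,m)-r.
\end{equation}
The constants are not optimized; the improvement is in the order of growth. We
measure residuals by a \emph{barrier level} (section \ref{sec:level}), define
\emph{admissible} lists of pivots (section \ref{sec:pivots}), bound the growth
of a residual on such a list (section \ref{sec:residual}) and deduce
\eqref{eq:main} (section \ref{sec:approx}). For square matrices we prove a
lower bound of the same order for all reconstructions from a cross, provided
that $s$ is not too small and the cross is not too large (section
\ref{sec:lower}). We then give the selection algorithm (section \ref{sec:alg}),
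compare the estimates and show that the approximants of \cite{mo} do not
satisfy \eqref{eq:main} with any absolute constant (section
\ref{sec:examples}). The origins of our tools are discussed in section
\ref{sec:related}.

Indices are kept in ordered lists, in which repetitions are allowed. We write
$X_j$ for the $j$-th row of $X$, $X_{\cJ}$ for the rows from a list $\cJ$ and
$X_{:,\cJ}$ for the columns from this list. The symbol $\preceq$ denotes the
semidefinite order.

\section{Barrier level of a matrix}
\label{sec:level}

Rows will be selected first and columns second. The second selection is
sensitive to both the spectral and the Frobenius norm of the residual left by
the first, so we use one quantity that accounts for both. For $H\succeq0$ and
$u>\Vert H\Vert_2$, put
\begin{equation*}
\Phi_u(H)=\tr\big(H(uI-H)^{-1}\big)=\sum_i\frac{\lambda_i(H)}{u-\lambda_i(H)}.
\end{equation*}
If $H\ne0$, this function of $u$ strictly decreases from $+\infty$ to $0$.

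\begin{definition}[Barrier level]
Let $\phi>0$. The \emph{barrier level} $\rho_\phi(H)$ of a nonzero matrix
$H\succeq0$ is the number $u>\Vert H\Vert_2$ with $\Phi_u(H)=\phi$. We also put
$\rho_\phi(0)=0$.
\end{definition}

The level depends only on the nonzero eigenvalues, so
$\rho_\phi(X^*X)=\rho_\phi(XX^*)$. It is positively homogeneous and monotone
with respect to $\preceq$. Since $\Phi_u(H)\le\tr H/(u-\Vert H\Vert_2)$, we have
\begin{equation}
\label{eq:level}
\Vert H\Vert_2\le\rho_\phi(H)\le\Vert H\Vert_2+\frac{\tr H}{\phi}.
\end{equation}

The following lemma is a multiplicative form of the upper barrier step of
Batson, Spielman and Srivastava \cite{bss}.

\begin{lemma}
\label{lem:upper}
Let $H\succeq0$ be nonzero, $u\ge\rho_\phi(H)$ and $a>\phi$. There is a matrix
$B=B(H,u,a)\succeq0$ with $\tr(BH)\le a$ such that, for every row vector $z$,
\begin{equation*}
zBz^*\le1\quad\Longrightarrow\quad
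\rho_\phi(H+z^*z)\le\Big(1+\frac1{a-\phi}\Big)u.
\end{equation*}
\end{lemma}
\begin{proof}
Put $u'=u+u/(a-\phi)$, $S=(uI-H)^{-1}$, $S'=(u'I-H)^{-1}$ and
\begin{equation*}
g=\Phi_u(H)-\Phi_{u'}(H)=(u'-u)\tr(HSS')>0,\qquad B=S'+\frac{u'}{g}S'^2.
\end{equation*}
The matrices $H,S,S'$ commute, and $u'S'\preceq uS$. Therefore
\begin{equation*}
\tr(BH)\le\Phi_{u'}(H)+\frac{u\tr(HSS')}{g}\le\phi+\frac{u}{u'-u}=a.
\end{equation*}
Let $z\ne0$ and $zBz^*\le1$. Then $1-zS'z^*\ge (u'/g)\,zS'^2z^*>0$, so
$H+z^*z\prec u'I$. We have $\Phi_{u'}(H)=\tr(u'S'-I)$, and the
Sherman--Morrison formula gives
\begin{equation*}
\Phi_{u'}(H+z^*z)=\Phi_{u'}(H)+\frac{u'\,zS'^2z^*}{1-zS'z^*}
\le\Phi_{u'}(H)+g=\Phi_u(H)\le\phi.
\end{equation*}
Hence $\rho_\phi(H+z^*z)\le u'$.
\end{proof}

\section{Admissible pivots}
\label{sec:pivots}

Let $U\in\mathbb C^{N\times k}$, $k\ge1$, have orthonormal columns, and let
$q\ge0$ be an integer. We describe how to fit a vector by an element of the
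range of $U$ using at most $k+q$ of its entries. Put
\begin{equation*}
d=\min(k,\lfloor q/2\rfloor).
\end{equation*}
We remove $k-d$ degrees of freedom by interpolation and spend all $q$ spare
entries on the remaining $d$.

A list of pivots starts with $k-d$ \emph{exact} pivots, on which the rows of
$U$ must be linearly independent. The vectors from the range of $U$ that vanish
at these pivots form a subspace of dimension $d$. Let
$V\in\mathbb C^{N\times d}$ be an orthonormal basis of this subspace.

If $d=0$, the list ends here. Otherwise it continues with $b=d+q$
\emph{weighted} pivots $j_1,\dots,j_b$. Put
\begin{equation*}
\varepsilon=\sqrt{d/b}\le1/\sqrt3,\qquad l_t=t-\sqrt{db},\qquad
K_0=0_{d\times d}.
\end{equation*}
For $t=1,\dots,b$, with $S=(K_{t-1}-l_{t-1}I)^{-1}$ and
$S'=(K_{t-1}-l_tI)^{-1}$, define
\begin{equation}
\label{eq:weights}
L_t=\frac{S'^2}{\tr(SS')}-S',\qquad
w_t=\frac1{V_{j_t}L_tV_{j_t}^*},\qquad
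K_t=K_{t-1}+w_tV_{j_t}^*V_{j_t}.
\end{equation}

\begin{definition}[Admissible list]
A list of the above form is \emph{admissible} for $(U,q)$ if
$V_{j_t}L_tV_{j_t}^*>0$ for each of its weighted pivots.
\end{definition}

The length of an admissible list is at most $k+q$. The recursion
\eqref{eq:weights} is the lower barrier step of \cite{bss}. We recall why it is
well defined.

\begin{lemma}[\cite{bss}]
\label{lem:lower}
Let $d\ge1$. If $w_1,\dots,w_{t-1}$ are defined and positive, then $L_t$ is
defined and $\tr L_t\ge1-\varepsilon$. For an admissible list,
$K_b\succeq b(1-\varepsilon)I$.
\end{lemma}
\begin{proof}
We show by induction that $K_t\succ l_tI$ and
$\tr(K_t-l_tI)^{-1}=\varepsilon$. This is true for $t=0$. If it is true for
$t-1$, then $K_{t-1}\succ l_tI$, because $\varepsilon<1$. So $S$ and $S'$ are
positive definite, they commute, and $S'=S+SS'$. It follows that
\begin{equation*}
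\tr L_t=1-\varepsilon+\frac{\tr(SS'^2)}{\tr(SS')}-\tr(SS')\ge1-\varepsilon,
\end{equation*}
since $(\tr(SS'))^2\le\tr S\,\tr(SS'^2)\le\tr(SS'^2)$ by the Cauchy--Schwarz
inequality. If $w_t>0$, then $K_t\succ l_tI$ and, with $v=V_{j_t}$,
\begin{equation*}
\tr(K_t-l_tI)^{-1}=\tr S'-\frac{vS'^2v^*}{w_t^{-1}+vS'v^*}
=\tr S'-\tr(SS')=\varepsilon.
\end{equation*}
Finally, $l_b=b(1-\varepsilon)$.
\end{proof}

Let $\cJ$ be an admissible list. For $x\in\mathbb C^N$, let $Px$ be the vector
$y$ from the range of $U$ that agrees with $x$ at the exact pivots and, under
this constraint, minimizes $\sum_tw_t|x_{j_t}-y_{j_t}|^2$. Put
$W=\sum_tw_te_{j_t}e_{j_t}^*$, so that $K_b=V^*WV$. If $y_0$ is any vector from
the range of $U$ that agrees with $x$ at the exact pivots, then
\begin{equation}
\label{eq:fit}
Px=y_0+VK_b^{-1}V^*W(x-y_0),
\end{equation}
where the second term is absent for $d=0$. Thus $P$ is a linear projector onto
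the range of $U$ that reads only the pivot entries. In other words, there is a
matrix $T$ with
\begin{equation}
\label{eq:T}
PX=UTX_{\cJ}\quad\text{for every matrix $X$ with $N$ rows.}
\end{equation}
A change of the basis $V$ does not change the weights. So \emph{the weights and
the projector are determined by the range of $U$, the number $q$ and the list
$\cJ$}.

\section{Main result}

We first bound the residual of the projector $P$ (section \ref{sec:residual})
and apply this bound to rows and columns in turn (section \ref{sec:approx}).
The lower bound follows in section \ref{sec:lower}, and the algorithm in
section \ref{sec:alg}.

\subsection{Upper bound on the residual}
\label{sec:residual}

\begin{theorem}
\label{thm:select}
Let $U\in\mathbb C^{N\times k}$ have orthonormal columns, and let $X$ be a
matrix with $U^*X=0$. Let $q\ge0$ be an integer and $0<\phi\le(q+1)/4$. Then
there is a list, admissible for $(U,q)$, whose residual $Y=X-PX$ satisfies
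\begin{equation*}
\rho_\phi(Y^*Y)\le80\,\frac{k+q+1}{q+1}\,\rho_\phi(X^*X).
\end{equation*}
\end{theorem}
\begin{proof}
We always use Lemma \ref{lem:upper} with $u$ equal to the level of the current
matrix. If $X=0$, the same proof works with $B=0$ at every step.

\emph{Exact pivots.} For $a=k,k-1,\dots,d$, after $k-a$ pivots have been
chosen, we keep two matrices with the following properties:
\begin{itemize}
\item $V\in\mathbb C^{N\times a}$ is an orthonormal basis of the vectors from
the range of $U$ that vanish at the chosen pivots;
\item $F$ vanishes in the chosen rows, $V^*F=0$, and the columns of $X-F$ lie
in the range of $U$.
\end{itemize}
Initially $V=U$ and $F=X$. Let $a>d$. Then $d<k$, so $d=\lfloor q/2\rfloor$ and
$a\ge d+1\ge(q+1)/2>\phi$. Take $B$ from Lemma \ref{lem:upper} for $F^*F$ and
this $a$. Since
\begin{equation*}
\sum_jF_jBF_j^*=\tr(BF^*F)\le a=\sum_j\Vert V_j\Vert_2^2,
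\end{equation*}
there is $j$ with $V_j\ne0$ and $F_jBF_j^*\le\Vert V_j\Vert_2^2$. Choose it as
the next pivot and put
\begin{equation}
\label{eq:elim}
F'=F-\frac{VV_j^*F_j}{\Vert V_j\Vert_2^2},\qquad V'=VO,
\end{equation}
where $O\in\mathbb C^{a\times(a-1)}$ is an orthonormal basis of $\ker V_j$.

Both new matrices vanish in row $j$ and in the earlier pivot rows, and
$V'^*F'=0$ because $V_jO=0$. So both properties are preserved. The dimension
drops by one at every step, hence the pivot rows of $U$ are linearly
independent. Moreover, $V^*F=0$ gives
\begin{equation*}
F'^*F'=F^*F+z^*z,\qquad z=F_j/\Vert V_j\Vert_2,\qquad zBz^*\le1.
\end{equation*}
By Lemma \ref{lem:upper}, the level grows by a factor of at most
$(a+1-\phi)/(a-\phi)$. If $d<k$, the product of these factors is
\begin{equation*}
\frac{k+1-\phi}{d+1-\phi}\le\frac{4(k+1)}{q+1}.
\end{equation*}
If $d=k$, there are no steps. From now on, $V$ and $F$ are the final matrices
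and $H=F^*F$. In both cases
\begin{equation}
\label{eq:stage1}
\rho_\phi(H)\le4\,\frac{k+q+1}{q+1}\,\rho_\phi(X^*X).
\end{equation}
If $d=0$, then $Y=F$ and the theorem is proved.

\emph{Weighted pivots.} Let $d\ge1$. Put $a=b+\phi$, $\mu=a/(1-\varepsilon)$ and
\begin{equation*}
H_0=\mu H,\qquad H_t=H_{t-1}+w_tF_{j_t}^*F_{j_t}.
\end{equation*}
To choose $j_t$, take $B$ from Lemma \ref{lem:upper} for $H_{t-1}$ and $a$. From
$\mu H\preceq H_{t-1}$ and Lemma \ref{lem:lower} we get
\begin{equation*}
\sum_jF_jBF_j^*=\tr(BH)\le\frac a\mu=1-\varepsilon\le\tr L_t
=\sum_jV_jL_tV_j^*.
\end{equation*}
The terms on the left are nonnegative and the sum on the right is positive. So
there is $j_t$ for which $V_{j_t}L_tV_{j_t}^*$ is positive and is at least
$F_{j_t}BF_{j_t}^*$. The list remains admissible, and Lemma \ref{lem:upper}
applies to $z=\sqrt{w_t}F_{j_t}$. After $b$ steps,
\begin{equation*}
\rho_\phi(H_b)\le(1+1/b)^b\mu\,\rho_\phi(H)\le e\mu\,\rho_\phi(H).
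\end{equation*}

By \eqref{eq:fit}, $Y=F-VK_b^{-1}V^*WF$. Put $l=b(1-\varepsilon)\le\mu$. We have
$V^*F=0$ and $K_b^{-2}\preceq l^{-1}K_b^{-1}$, and
$W^{1/2}VK_b^{-1}V^*W^{1/2}$ is an orthogonal projector. Therefore
\begin{equation*}
Y^*Y=H+F^*WVK_b^{-2}V^*WF\preceq H+l^{-1}F^*WF\preceq l^{-1}H_b.
\end{equation*}
Since $b\ge q+1\ge4\phi$ and $\varepsilon\le1/\sqrt3$,
\begin{equation*}
\rho_\phi(Y^*Y)\le\frac{e\,(1+\phi/b)}{(1-\varepsilon)^2}\,\rho_\phi(H)
\le20\,\rho_\phi(H).
\end{equation*}
Together with \eqref{eq:stage1}, this proves the theorem.
\end{proof}

\subsection{Weighted CGR-approximations}
\label{sec:approx}

The two sides of the inequality in Theorem \ref{thm:select} involve the same
level $\rho_\phi$, so the theorem can be applied twice. We divide the spare
indices between the two applications.

\begin{definition}[Weighted CGR-approximant]
\label{def:cgr}
Let $A\in\mathbb C^{N\times M}$ and $1\le r\le n\le m$. Put
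\begin{equation*}
q_1=\min\big(n-r,\lfloor(m-r)/2\rfloor\big),\qquad q_2=m-r-q_1.
\end{equation*}
A \emph{weighted CGR-approximant} is obtained as follows.
\begin{enumerate}
\item Take a list $\cI$ of at most $r+q_1$ rows and put $R=A_{\cI}$. If $R=0$,
the approximant is zero.
\item Let $Q$ be an orthonormal basis of the range of $R^*$.
\item Take a list $\cJ$, admissible for $(Q,q_2)$, and put $C=A_{:,\cJ}$.
\item With the matrix $T$ from \eqref{eq:T} for $Q$ and $\cJ$, put
$G=T^*Q^*R^\dagger$.
\item The approximant is $\widetilde A=CGR=CT^*Q^*$.
\end{enumerate}
For $n>m$, apply this construction to $A^*$ with $n$ and $m$ exchanged, and
take the adjoint.
\end{definition}

The approximant uses at most $n$ rows and at most $m$ columns. For given
$r,n,m$, it is a function of the cross and of the two lists only.

\begin{theorem}[Weighted CGR-approximation error]
\label{thm:main}
Let $A$ be a real or complex $N\times M$ matrix, $1\le r\le n<N$,
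$r\le m<M$ and $s=\min(n,m)-r$. Then there is a weighted CGR-approximant
$\widetilde A$, real for real $A$, such that
\begin{align*}
\Vert A-\widetilde A\Vert_2
&\le160\,\kappa\,\Big(\sigma_{r+1}^2(A)+\frac8{s+1}\sum_{i>r}\sigma_i^2(A)
\Big)^{1/2}\\
&\le480\,\kappa\,\sqrt{\frac{\min(N,M)-r}{s+1}}\;\sigma_{r+1}(A).
\end{align*}
\end{theorem}
\begin{proof}
We may assume $n\le m$ and $A\ne0$. By the definition of $q_1$ and $q_2$,
\begin{equation}
\label{eq:split}
q_1+1\ge\frac{n+1-r}2,\qquad q_2+1\ge\frac{m+1-r}2.
\end{equation}
So $\phi=(s+1)/8$ is allowed in Theorem \ref{thm:select} for both $q_1$ and
$q_2$.

Let $U$ consist of $r$ leading left singular vectors of $A$, and let
$X=(I-UU^*)A$. Theorem \ref{thm:select} for $U$, $X$ and $q_1$ gives a list
$\cI$ with a projector $P_1$ and a matrix $T_1$. Put $R=A_{\cI}$. Since
$P_1U=U$, the residual is
\begin{equation*}
Y=(I-P_1)X=(I-P_1)A=A-UT_1R.
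\end{equation*}
By \eqref{eq:split} and $r+q_1\le n$,
\begin{equation}
\label{eq:rows}
\rho_\phi(Y^*Y)\le160\,\frac{n+1}{n+1-r}\,\rho_\phi(X^*X).
\end{equation}
The projector $P_1$ fixes the leading left singular vector of $A$, so
$UT_1R=P_1A\ne0$. Hence the basis $Q$ has $k$ columns, where
$1\le k\le r+q_1$. Put
\begin{equation*}
X'=(I-QQ^*)A^*=(I-QQ^*)Y^*.
\end{equation*}
Then $Q^*X'=0$ and $X'^*X'\preceq YY^*$.

Theorem \ref{thm:select} for $Q$, $X'$ and $q_2$ gives a list $\cJ$ with a
projector $P_2$ and a matrix $T$. Here $P_2A^*=QTC^*=\widetilde A^*$, so the
second residual is
\begin{equation*}
Y'=(I-P_2)X'=(I-P_2)A^*=(A-\widetilde A)^*.
\end{equation*}
Using $k+q_2\le m$, \eqref{eq:split} and \eqref{eq:rows}, we obtain
\begin{equation*}
\rho_\phi(Y'^*Y')\le160\,\frac{m+1}{m+1-r}\,\rho_\phi(Y^*Y)
\le160^2\kappa^2\rho_\phi(X^*X).
\end{equation*}
The nonzero singular values of $X$ are the nonzero $\sigma_i(A)$ with $i>r$. So
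\eqref{eq:level} gives the first inequality. The second follows, because the
sum has $\min(N,M)-r\ge s+1$ terms. If $A$ is real, all the steps can be
performed over the reals.
\end{proof}

\begin{remark}[Approximant of rank $r$]
Let $\Pi$ be the orthogonal projector onto the span of the $r$ leading right
singular vectors of $\widetilde A$, or onto the range of $\widetilde A^*$ if
this range is smaller. Then $\widetilde A\Pi=C(GR\Pi R^\dagger)R$ has rank at
most $r$ and is computed from the same data. By Weyl's inequality,
$\Vert A-\widetilde A\Pi\Vert_2\le\sigma_{r+1}(A)+2\Vert A-\widetilde A\Vert_2$.
\end{remark}

\subsection{Lower bound for all cross methods}
\label{sec:lower}

In this section matrices are real and have size $N\times N$, and $p=N-r$.

\begin{definition}[Cross method]
A \emph{cross method} assigns to every pair of lists $\cI,\cJ$, of lengths at
most $n$ and $m$, a Borel map that takes $(A_{\cI},A_{:,\cJ})$ to an
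$N\times N$ matrix $\widetilde A_{\cI,\cJ}$. Its \emph{error} on $A$ is
\begin{equation*}
\min_{\cI,\cJ}\Vert A-\widetilde A_{\cI,\cJ}\Vert_2.
\end{equation*}
\end{definition}

So the lists are chosen in the best way with full knowledge of $A$, and the
output does not have to be of the form $CGR$. The approximants of \cite{mo} and
those of Definition \ref{def:cgr} are cross methods, if we let the output be
zero whenever the lists do not fit the construction.

The lower bound comes from perturbations that are invisible on the cross and
have little effect on $\sigma_{r+1}$.

\begin{definition}[Type of a subspace]
A subspace $\cU\subset\mathbb R^N$ has \emph{type} $(n,d,\alpha)$, $\alpha>0$,
if for every set of at most $n$ indices there is a $d$-dimensional subspace of
vectors $y$ that vanish on this set and satisfy
$\dist(y,\cU)\le\alpha\Vert y\Vert_2$.
\end{definition}

We use two known facts about Gaussian matrices, that is, matrices with
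independent standard normal entries.
\begin{itemize}
\item[(G1)] \cite[Theorem II.13]{ds} For an $a\times k$ Gaussian matrix with
$k\le a$ and for $t>0$, each of the events $\sigma_1>\sqrt a+\sqrt k+t$ and
$\sigma_k<\sqrt a-\sqrt k-t$ has probability at most $e^{-t^2/2}$.
\item[(G2)] \cite{szarek} There is an absolute constant $\gamma\ge1$ such that,
for $1\le l\le a/2$, the $l$-th smallest singular value of an $a\times a$
Gaussian matrix lies between $l/(\gamma\sqrt a)$ and $\gamma l/\sqrt a$ with
probability at least $1-\gamma e^{-l^2/\gamma}$.
\end{itemize}

\begin{lemma}
\label{lem:hide}
Let $p\ge2$, and let $r$-dimensional subspaces $\cU_1,\cU_2\subset\mathbb R^N$
have types $(n,d_1,\alpha_1)$ and $(m,d_2,\alpha_2)$. Assume that
\begin{equation}
\label{eq:count}
d_1d_2\ge(n+m)\ln(N+1)+1.
\end{equation}
Then for every cross method there is a nonsingular matrix $A$ on which its
error is at least
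\begin{equation*}
\frac1{28\,\alpha_1\alpha_2}\sqrt{\frac{d_2}p}\;\sigma_{r+1}(A).
\end{equation*}
\end{lemma}
\begin{proof}
Let $U_i$ be an orthonormal basis of $\cU_i$, let $\Pi_i=I-U_iU_i^T$, and put
$\eta=\sqrt p\,\alpha_1\alpha_2$. Let $Z$ be a random $N\times N$ matrix with
density proportional to $e^{-f(Z)/2}$, where
\begin{equation*}
f(Z)=p\,\Vert\Pi_1Z\Pi_2\Vert_F^2+\eta^2\Vert Z\Vert_F^2.
\end{equation*}
Put $A=\tau U_1U_2^T+Z$. This matrix is nonsingular almost surely.

Complete $U_1$ and $U_2$ to orthonormal bases of $\mathbb R^N$, and write $Z$ in
these bases as a $2\times2$ block matrix. The $p\times p$ block $Z_{22}$ has
independent normal entries of variance less than $1/p$. By (G1),
$\Vert Z_{22}\Vert_2>3$ with probability at most $e^{-p/2}\le1/e$. Subtracting
from $A$ its skeleton on the leading $r\times r$ block, we get
\begin{equation*}
\sigma_{r+1}(A)\le\Vert Z_{22}-Z_{21}(\tau I+Z_{11})^{-1}Z_{12}\Vert_2.
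\end{equation*}
The right side tends to $\Vert Z_{22}\Vert_2$ as $\tau\to\infty$. Fix $\tau$ so
large that $\sigma_{r+1}(A)\le4$ with probability at least $1/2$.

Fix lists $\cI,\cJ$. Let $Y_1\in\mathbb R^{N\times d_1}$ and
$Y_2\in\mathbb R^{N\times d_2}$ be orthonormal bases of the subspaces provided
for these lists by the two types. The matrices $Y_1\Xi Y_2^T$ form a space of
dimension $D=d_1d_2$. They vanish on the cross, and
$\Vert\Pi_iY_i\Vert_2\le\alpha_i$ gives
\begin{equation*}
f(Y_1\Xi Y_2^T)\le2\eta^2\Vert\Xi\Vert_F^2.
\end{equation*}
Write $Z=Y_1\Xi Y_2^T+Z'$, where $Z'$ is orthogonal to this space in the inner
product defined by $f$. Then $\Xi$ and $Z'$ are independent. The vector
$\Xi\in\mathbb R^D$ is normal with inverse covariance at most $2\eta^2I$, so its
density is at most $(\eta^2/\pi)^{D/2}$.

The cross of $A$ is a function of $Z'$. Therefore
\begin{equation*}
Y_1^T(A-\widetilde A_{\cI,\cJ})Y_2=\Xi-\Xi_0,
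\end{equation*}
where $\Xi_0$ is a Borel function of $Z'$. A ball of radius $\theta\sqrt D$ in
$\mathbb R^D$ has volume at most $(2\pi e\theta^2)^{D/2}$. Conditioning on $Z'$
and taking $\theta=1/(7\eta)$, we get
\begin{equation*}
\mathbb P\Big(\Vert\Xi-\Xi_0\Vert_F\le\frac{\sqrt D}{7\eta}\Big)
\le\Big(\frac{2e}{49}\Big)^{D/2}\le e^{-D}.
\end{equation*}
The matrix $\Xi-\Xi_0$ has $d_1$ rows. So outside this event
$\Vert A-\widetilde A_{\cI,\cJ}\Vert_2\ge\sqrt{d_2}/(7\eta)$.

There are at most $(N+1)^{n+m}$ pairs of lists. By \eqref{eq:count}, the last
inequality holds for all of them with probability at least $1-1/e$. Since
$1/2+1/e<1$, it holds together with $\sigma_{r+1}(A)\le4$ with positive
probability.
\end{proof}

\begin{lemma}
\label{lem:type}
There are absolute constants $c_1,c_2>0$ such that, for every integer $s$ with
$c_1\sqrt{r\ln N}\le s\le\min(r/3,p/4)$, some $r$-dimensional subspace of
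$\mathbb R^N$ has type $(r+s,\,s,\,c_2s/\sqrt{rp})$.
\end{lemma}
\begin{proof}
Let $a\ge4s$. Complete an $a\times(a-s)$ Gaussian matrix to a square one and
apply (G2) with $l=2s$. The span of the last $2s$ right singular vectors meets
the first $a-s$ coordinates in dimension at least $s$. So, except with
probability $\gamma e^{-4s^2/\gamma}$,
\begin{equation}
\label{eq:small}
\text{the matrix has norm at most $2\gamma s/\sqrt a$ on an $s$-dimensional
subspace.}
\end{equation}
It is enough to consider index sets $\cI$ of size exactly $r+s$, and there are
at most $N^{2r}$ of them. If $c_1$ is large, then
$N^{2r}\gamma e^{-4s^2/\gamma}<1/2$. Also $N$ is then large, and by (G1) an
$N\times k$ Gaussian matrix with $k\le N/2$ has $\sigma_k\ge\sqrt N/5$ with
probability greater than $1/2$. Put $\alpha=10\gamma s/\sqrt{rp}$.

Let $r\le p$. By the above, there is $\Gamma\in\mathbb R^{N\times r}$ with
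$\sigma_r(\Gamma)\ge\sqrt N/5$ such that every $\Gamma_{\cI}$ satisfies
\eqref{eq:small} with $a=r+s$. Let $\cU$ be the range of $\Gamma$. For every
$\cI$, it contains an $s$-dimensional subspace of vectors $x$ with
$\Vert x_{\cI}\Vert_2\le\alpha\Vert x\Vert_2$. If $\alpha\le1/2$, replace the
entries $x_{\cI}$ by zeros. This map is injective on the subspace, and the
resulting vectors $y$ satisfy
$\dist(y,\cU)\le\alpha\Vert x\Vert_2\le2\alpha\Vert y\Vert_2$. If $\alpha>1/2$,
the inequality $\dist(y,\cU)\le2\alpha\Vert y\Vert_2$ holds for all $y$, and the
vectors vanishing on $\cI$ form a space of dimension $p-s\ge s$.

Let $p<r$. There is $\Gamma\in\mathbb R^{p\times N}$ with
$\sigma_p(\Gamma)\ge\sqrt N/5$ such that, for every $\cI$, the $p-s$ columns
outside $\cI$ satisfy \eqref{eq:small} with $a=p$. Put $\cU=\ker\Gamma$. The
subspace from \eqref{eq:small}, extended by zeros on $\cI$, consists of vectors
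with $\dist(y,\cU)\le5\Vert\Gamma y\Vert_2/\sqrt N\le\alpha\Vert y\Vert_2$.

In both cases we can take $c_2=20\gamma$.
\end{proof}

\begin{theorem}[Lower bound for cross methods]
\label{thm:lower}
There are absolute constants $c_0,c>0$ with the following property. Let
$1\le r<n\le m$, $N-r\ge4(m-r)$ and $s=n-r$. Assume that either
\begin{itemize}
\item[(i)] $c_0\sqrt{r\ln N}\le s\le r/3$, or
\item[(ii)] $s>r/3$ and $N\ge c_0\,m\ln N$.
\end{itemize}
Then for every cross method there is a nonsingular real $N\times N$ matrix $A$
on which its error is at least
\begin{equation*}
c\,\kappa\,\sqrt{\frac{N-r}{s+1}}\;\sigma_{r+1}(A).
\end{equation*}
Thus, under these assumptions, both estimates of Theorem \ref{thm:main} are
sharp among cross methods up to an absolute constant.
\end{theorem}
\begin{proof}
Put $s'=m-r$, so that $s\le s'\le p/4$, and let $c_0\ge c_1$. Below, $c_3$ is a
sufficiently large absolute constant.

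\emph{Rows.} In case (i), take $\cU_1$ from Lemma \ref{lem:type}. Then $d_1=s$,
$\alpha_1=c_2s/\sqrt{rp}$ and $n\le4r/3$. In case (ii), let $\cU_1$ contain the
vector of all ones. Replacing at most $n$ of its entries by zeros, we see that
we can take $d_1=1$ and $\alpha_1=\sqrt{n/(N-n)}$. Here $n<4s$ and
$N-n\ge3p/4$. In both cases
\begin{equation*}
\alpha_1\le c_3\,\frac{s}{\sqrt{np}}.
\end{equation*}

\emph{Columns.} If $s'\le r/3$, we are in case (i), and Lemma \ref{lem:type}
gives $\cU_2$ with $d_2=s'$ and $\alpha_2=c_2s'/\sqrt{rp}$. Here $m\le4r/3$. If
$s'>r/3$, take any $r$-dimensional $\cU_2$, with $d_2=N-m\ge3p/4$ and
$\alpha_2=1$. Here $m<4s'$. In both cases
\begin{equation*}
\frac1{\alpha_2}\sqrt{\frac{d_2}p}\ge\frac1{c_3}\sqrt{\frac m{s'}}.
\end{equation*}

\emph{Dimensions.} Since $N\ge5$, condition \eqref{eq:count} follows from
$d_1d_2\ge5m\ln N$. For large $c_0$ this holds in all three possible situations:
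\begin{itemize}
\item if $s'\le r/3$, then $d_1d_2\ge s^2\ge\frac34c_0^2\,m\ln N$;
\item if $s'>r/3$ in case (i), then $d_1\ge s^2/r\ge c_0^2\ln N$ and
$d_2\ge3s'\ge3m/4$;
\item in case (ii), $d_1d_2=N-m\ge(c_0-1)\,m\ln N$.
\end{itemize}
Lemma \ref{lem:hide} now gives a multiplier of $\sigma_{r+1}(A)$ of at least
\begin{equation*}
\frac1{28c_3^2}\sqrt{\frac{nm}{ss'}}\sqrt{\frac ps}
\ge\frac{\kappa}{28c_3^2}\sqrt{\frac p{s+1}}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The theorem does not apply to kernels that read the whole matrix. For
$G=C^\dagger AR^\dagger$, the squared error is at most the sum of the squared
errors of the two one-sided projections (see, e.g., \cite{osinsky}). For
$n=m=r+s$ in case (i), inequality \eqref{eq:rows}, applied to $A$ and to $A^*$,
then gives the multiplier $O(\sqrt{rp}/s)$. So the restriction to the cross
costs a factor of order at least $\sqrt{r/s}$ in this range.
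\end{remark}

\subsection{Selection algorithm}
\label{sec:alg}

The proof of Theorem \ref{thm:select} is constructive. Lemma \ref{lem:upper}
accepts any upper bound $u$ on the level, so the level itself is never
computed. By the same proof, Algorithm \ref{alg} returns an admissible list
with $\rho_\phi(Y^*Y)\le80\,u\,(k+q+1)/(q+1)$, where $u$ is the input value.

\begin{algorithm}[H]
\caption{Selection of an admissible list}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $U,X,q,\phi$ as in Theorem \ref{thm:select} and
$u\ge\rho_\phi(X^*X)$; for $X=0$ use $B=0$
\STATE $V\leftarrow U$; $F\leftarrow X$;
$d\leftarrow\min(k,\lfloor q/2\rfloor)$; $\cJ\leftarrow$ empty list
\FOR{$a=k$ down to $d+1$}
\STATE $B\leftarrow B(F^*F,u,a)$; $u\leftarrow u+u/(a-\phi)$
\STATE Append to $\cJ$ an index $j$ with $V_j\ne0$ and
$F_jBF_j^*\le\Vert V_j\Vert_2^2$
\STATE Update $F$ and $V$ by \eqref{eq:elim}
\ENDFOR
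\IF{$d\ge1$}
\STATE $b\leftarrow d+q$; $\mu\leftarrow(b+\phi)/(1-\sqrt{d/b})$;
$H\leftarrow\mu F^*F$; $u\leftarrow\mu u$
\FOR{$t=1,\dots,b$}
\STATE $B\leftarrow B(H,u,b+\phi)$; $u\leftarrow u+u/b$; compute $L_t$ by
\eqref{eq:weights}
\STATE Append to $\cJ$ an index $j$ with $V_jL_tV_j^*>0$ and
$F_jBF_j^*\le V_jL_tV_j^*$
\STATE Compute $w_t$ and $K_t$ by \eqref{eq:weights};
$H\leftarrow H+w_tF_j^*F_j$
\ENDFOR
\ENDIF
\RETURN $\cJ$
\end{algorithmic}
\end{algorithm}

The approximant of Theorem \ref{thm:main} needs one singular value decomposition
and two calls of the algorithm. The first call takes $u$ from \eqref{eq:level},
and the second takes the bound guaranteed by the first. Each step consists of a
bounded number of matrix products and inversions. So for an $N\times N$ matrix
the two calls cost $O((n+m)N^3)$ operations in exact arithmetic.

\section{Examples}
\label{sec:examples}

\subsection{Growth of the multiplier}

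Let $N=M\ge2n$ and $n=m=r+s$ with $1\le s\le r$. Table \ref{tab} compares the
multipliers of $\sigma_{r+1}(A)$ for kernels computed from the cross. Its first
two lines use the bounds
\begin{equation*}
t^2(r,N,n)\le1+\frac{(N-n)r}{n+1-r},\qquad
t^2(r,N,n)\le\frac{N}{(\sqrt n-\sqrt{r-1})^2}
\end{equation*}
from \cite{mo} and \cite{ko}, respectively.

\begin{table}[H]
\centering
\caption{Multipliers of $\sigma_{r+1}(A)$ in the spectral norm, up to absolute
constants.}
\label{tab}
\begin{tabular}{l|c|c}
Estimate & $1\le s\le r$ & $s=r$\\ \hline
\eqref{eq:mo} with the bound of \cite{mo} & $Nr/s$ & $N$\\
\eqref{eq:mo} with the bound of \cite{ko} & $Nr/s^2$ & $N/r$\\
\cite{osinsky}, using $r$ rows and columns & $\sqrt N\,r$ & $\sqrt N\,r$\\
Theorem \ref{thm:main} & $\sqrt N\,r/s^{3/2}$ & $\sqrt{N/r}$
\end{tabular}
\end{table}

Better bounds on $t$ cannot remove the linear growth in \eqref{eq:mo}. Indeed,
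take the columns $e_1,\dots,e_{r-1}$ and the normalized indicator of the
remaining $N-r+1$ coordinates. This matrix shows that
$t^2(r,N,n)\ge(N+1-r)/(n+1-r)$.

If the singular values decay, the size of the matrix disappears from our
estimate. For instance, if $\sum_{i>r}\sigma_i^2\le(s+1)\sigma_{r+1}^2$, then
\eqref{eq:main} gives $\Vert A-\widetilde A\Vert_2\le480\,\kappa\,\sigma_{r+1}$.
For such matrices, the order of the Chebyshev estimates of \cite{mo,oz} is
achieved in the spectral norm.

\subsection{Unweighted kernels}

Both approximants of \cite{mo} have the form
\begin{equation}
\label{eq:plain}
C\,(Q_{\cJ}^*)^\dagger Q^*,
\end{equation}
where $Q$ consists of $k$ leading right singular vectors of $R$,
$1\le k\le\operatorname{rank}R$, and $Q_{\cJ}$ has rank $k$. The pseudo-skeleton
approximant corresponds to $k=\operatorname{rank}R$, and the CGR-approximant to
$k=r$. The ordinary skeleton with a square nonsingular intersection also has
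this form.

\begin{theorem}
\label{thm:plain}
There is an absolute constant $c'>0$ such that, for every sufficiently large
$r$, some real matrix $A'$ of rank $4r$ has the following property. Every
approximant \eqref{eq:plain} of $A'$ on at most $2r$ rows and at most $2r$
columns has spectral error at least $c'\sqrt r\,\sigma_{r+1}(A')$.
\end{theorem}

For the same matrix and $n=m=2r$, estimate \eqref{eq:main} gives
$1600\,\sigma_{r+1}(A')$. The size of $A'$ is very large, so the example
concerns only the first, size-free, estimate of Theorem \ref{thm:main}.

\begin{proof}
Let $\Gamma$ be a $4r\times4r$ Gaussian matrix. Apply (G2) to $\Gamma$ with
$l=r+1$. Apply it also, with $l=\lceil\sqrt{8\gamma r}\rceil$, to each of the at
most $4^{4r}$ square submatrices of order at least $2r$. Since $4^4<e^8$, for
large $r$ there is a realization with the following properties:
$\sigma_{3r}(\Gamma)\ge\sqrt r/(2\gamma)$; each of these submatrices has
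smallest singular value at most an absolute constant $c_4$; and all square
submatrices are nonsingular.

Put $A=\Gamma^{-1}$. Then $\sigma_{r+1}(A)\le2\gamma/\sqrt r$, and all square
submatrices of $A$ are nonsingular by Jacobi's identity for complementary
minors. The nonzero block of the error of an ordinary skeleton of $A$ of order
$k\le2r$ is a Schur complement. It equals the inverse of a submatrix of
$\Gamma$ of order $4r-k$. So every such skeleton has error at least $1/c_4$.

Let $h$ be a large integer. Let $E$ have $4r$ orthonormal columns with disjoint
supports, where the $i$-th column has $h^i$ entries equal to $h^{-i/2}$. The
matrix $A'=EAE^T$ has the same nonzero singular values as $A$, and each of its
rows and columns comes from one row or column of $A$.

Take a cross of $A'$, and let $\cI,\cJ$ be the sets of rows and columns of $A$
from which it comes. The selected rows of $A'$ equal $O_1D_1A_{\cI}E^T$, and the
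selected columns equal $EA_{:,\cJ}D_2O_2^T$. Here $O_1,O_2$ have orthonormal
columns, and $D_1,D_2$ are diagonal. Their entries with index $i$ lie between
$h^{-i/2}$ and $\sqrt{2r}\,h^{-i/2}$. The orthonormal factors cancel in
\eqref{eq:plain}, and the norm of the error equals
\begin{equation*}
\Vert A-A_{:,\cJ}Y\Vert_2,\qquad Y=D_2(Q_{\cJ}^TD_2)^\dagger Q^T,
\end{equation*}
where $Q$ now consists of $k$ leading right singular vectors of $D_1A_{\cI}$.

Let $\cI_0$ and $\cJ_0$ consist of the $k$ smallest indices of $\cI$ and $\cJ$.
The constants in $O(\cdot)$ below depend only on $A$. Deleting the rows outside
$\cI_0$ shows that $\sigma_{k+1}(D_1A_{\cI})$ is $O(h^{-1/2})$ times the
smallest entry of $D_1$ on $\cI_0$. Hence
\begin{equation*}
R_0:=A_{\cI_0}QQ^T=A_{\cI_0}+O(h^{-1/2}).
\end{equation*}
For large $h$, the rows of $R_0$ form a basis of the row space of $Q^T$. So $Y$
is the solution of $(R_0)_{:,\cJ}Y=R_0$ with the least $\Vert D_2^{-1}Y\Vert_F$.
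This system has a solution of size $O(1)$ supported on the rows $\cJ_0$.
Comparing $Y$ with it, we see that the rows of $Y$ outside $\cJ_0$ are
$O(h^{-1/2})$. Therefore
\begin{equation*}
Y_{\cJ_0}=\widehat A^{-1}A_{\cI_0}+O(h^{-1/2}),
\end{equation*}
where $\widehat A$ is the submatrix of $A$ on $\cI_0\times\cJ_0$. So
$A_{:,\cJ}Y$ differs from an ordinary skeleton by $O(h^{-1/2})$. For large $h$,
every error is at least $1/(2c_4)\ge\sqrt r\,\sigma_{r+1}(A')/(4\gamma c_4)$.
\end{proof}

\section{Related work}
\label{sec:related}

The closest spectral estimates for kernels computed from the cross are those
of \cite{gtz,mo,osinsky}. Cai, Xu and Xu \cite{cxx} bound the spectral error of
the ordinary skeleton by interlacing polynomials; by Theorem \ref{thm:plain},
that approximant cannot satisfy \eqref{eq:main}. Park and Nakatsukasa
\cite{pn} analyse oversampling for given index sets. De Hoog and Hegland
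\cite{dh} study it in the Frobenius norm under volume sampling.

Our upper bound combines two known techniques. The update \eqref{eq:elim}, and
its use first for rows and then for columns, are taken from Osinsky
\cite{osinsky}, who selects pivots by the Frobenius norm; see also \cite{ck}.
The barrier method is due to Batson, Spielman and Srivastava \cite{bss}. It was
used to select fewer vectors than the dimension in \cite{ss}, and for column
approximation in \cite{bdm}. Weights defined by the lower barrier alone appear
in the work of Chkifa and Dolbeault \cite{cd}.

Cohen, Nelson and Woodruff \cite{cnw} proved deterministic regression bounds in
terms of $\Vert X\Vert_2^2+\Vert X\Vert_F^2/k$; see \cite{cdku} for a recent
version in Hilbert spaces. When $n$ and $m$ are large multiples of $r$, an
estimate of the order of \eqref{eq:main} can be assembled from such results,
and we do not claim a new order in that regime. With $k+q$ rows and
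$1\le q\le k$, however, sparsification alone bounds the residual by a multiple
of $(k/q)\Vert X\Vert_2+(\sqrt k/q)\Vert X\Vert_F$. Theorem \ref{thm:select}
replaces the coefficient $k/q$ by $\sqrt{k/q}$. This is the order known for a
Gaussian range finder \cite[Theorem 10.6]{hmt}, obtained here with actual rows.
It leads to the dependence on $s$ that Theorem \ref{thm:lower} shows to be
sharp in its range.

\section{Conclusion and future work}

A weighted kernel replaces the product $t(r,N,n)\,t(r,M,m)$ in the spectral
estimate by a multiple of $\kappa\sqrt{(\min(N,M)-r)/(s+1)}$. Under the
assumptions of Theorem \ref{thm:lower}, this is the exact worst-case order for
cross methods. The order for $s$ below $\sqrt{r\ln N}$, including the classical
case $n=m=r$, remains open. It would also be useful to reduce the constants and
to find a selection rule whose cost is comparable to that of the
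\textbf{rect\_maxvol} algorithm of \cite{mo}.

\begin{thebibliography}{99}

\bibitem{gtz} S.~A. Goreinov, E.~E. Tyrtyshnikov, N.~L. Zamarashkin, A theory
of pseudoskeleton approximations, Linear Algebra Appl. 261 (1997) 1--21.

\bibitem{mo} A.~Mikhalev, I.~V. Oseledets, Rectangular maximum-volume
submatrices and their applications, Linear Algebra Appl. 538 (2018) 187--211;
arXiv:1502.07838.

\bibitem{oz} A.~I. Osinsky, N.~L. Zamarashkin, Pseudo-skeleton approximations
with better accuracy estimates, Linear Algebra Appl. 537 (2018) 221--249.

\bibitem{osinsky} A.~I. Osinsky, Close to optimal column approximations with a
single SVD, arXiv:2308.09068.

\bibitem{bss} J.~Batson, D.~A. Spielman, N.~Srivastava, Twice-Ramanujan
sparsifiers, SIAM J. Comput. 41 (2012) 1704--1721.

\bibitem{ds} K.~R. Davidson, S.~J. Szarek, Local operator theory, random
matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces,
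Vol.~I, North-Holland, 2001, pp. 317--366.

\bibitem{szarek} S.~J. Szarek, Condition numbers of random matrices,
J. Complexity 7 (1991) 131--149.

\bibitem{ko} I.~Kozyrev, A.~Osinsky, Subset selection for matrices in spectral
norm, arXiv:2507.20435.

\bibitem{cxx} J.-F. Cai, Z.~Xu, Z.~Xu, Generalized interlacing families: new
error bounds for CUR matrix decompositions, arXiv:2512.07903.

\bibitem{pn} T.~Park, Y.~Nakatsukasa, Accuracy and stability of CUR
decompositions with oversampling, arXiv:2405.06375.

\bibitem{dh} F.~de Hoog, M.~Hegland, Determinant-based error bounds for CUR
matrix approximation: oversampling and volume sampling, arXiv:2512.15102.

\bibitem{ck} A.~Cortinovis, D.~Kressner, Adaptive randomized pivoting for
column subset selection, DEIM, and low-rank approximation, arXiv:2412.13992.

\bibitem{ss} D.~A. Spielman, N.~Srivastava, An elementary proof of the
restricted invertibility theorem, Israel J. Math. 190 (2012) 83--91.

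\bibitem{bdm} C.~Boutsidis, P.~Drineas, M.~Magdon-Ismail, Near-optimal
column-based matrix reconstruction, SIAM J. Comput. 43 (2014) 687--717.

\bibitem{cd} A.~Chkifa, M.~Dolbeault, Randomized least-squares with minimal
oversampling and interpolation in general spaces, arXiv:2306.07435.

\bibitem{cnw} M.~B. Cohen, J.~Nelson, D.~P. Woodruff, Optimal approximate
matrix product in terms of stable rank, arXiv:1507.02268.

\bibitem{cdku} A.~Chkifa, M.~Dolbeault, D.~Krieg, M.~Ullrich, Constructive
discretization and approximation in reproducing kernel Hilbert spaces,
arXiv:2602.18719.

\bibitem{hmt} N.~Halko, P.-G. Martinsson, J.~A. Tropp, Finding structure with
randomness: probabilistic algorithms for constructing approximate matrix
decompositions, SIAM Rev. 53 (2011) 217--288.

\end{thebibliography}

\end{document}
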